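# Best Arm Identification in Boxed Bandits with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification in the boxed bandit of Reddy, Karthik, Karamchandani and Nair, where the learner selects a box and the box pulls a random arm, and we ask how much memory this imprecision demands. Rewards are Gaussian with bounded means and variance $\sigma^2$, and memory is measured in words of $\log_2\sigma$ bits. We determine the optimal expected stopping time, with its exact leading constant, as $\sigma$ grows and the error probability vanishes. With between $s$ and $s+1$ words, the constant is obtained from the unlimited-memory one by replacing a trace with the sum of the $s$ largest eigenvalues. The lower bound allows arbitrary encodings of the memory, and the matching algorithm does not know the boxes. One word attains the unlimited-memory constant when the $K$ arms can be pulled directly, whereas an arbitrarily slight tremble in arm selection raises the requirement to $K-1$ words.

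## I. Introduction

In this paper, we consider the boxed bandit of Reddy et al. [1]. The learner repeatedly selects one of $M$ boxes. The box draws one of $K$ arms from its own unknown distribution, and the learner observes that arm and a reward. The task is to name the arm with the largest mean quickly, with error probability at most $\delta$. The optimal growth rate of the expected stopping time was found in [1]. Our objective is to find it when the learner can carry only a limited number of bits from one selection to the next.

### A. Motivation

A learner who pulls arms directly can attend to them one at a time: it accumulates rewards from one arm, records a coarse summary, and moves on. With boxes, the rewards of many arms arrive interleaved, and both algorithms of [1] keep a running mean for every candidate arm. Is this necessary? That is, *must limited precision be paid for in memory, and at what rate?*

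The question is invisible in the bounds of [1]. Consider the trembling hand model [1], [2], in which the intended arm is replaced by a uniformly random one with probability $\eta$. For small $\eta$, the optimal growth rate is the same as for $\eta=0$. This is because every unintended reward is put to use, which a learner with little memory cannot do.

### B. Analytical Challenges

At noise level $\sigma$, a useful running sum has about $\sigma^2$ terms and fluctuates over about $\sigma$ values. It therefore occupies $\log_2\sigma$ bits, which we call a *word*. But a policy need not store running sums, and its box selections may depend on whatever it does store.

Bounding the information in a single memory state does not help, because $O(K)$ bits can hold good final estimates of all the means. The difficulty lies in accumulating those estimates, and it is spread over all time scales. Moreover, the entropy estimate that we use across scales gives only a bound that varies continuously with the memory. The true trade-off is a staircase.

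### C. Contributions

Suppose the learner has $x$ words, where $x$ is not an integer. We show that the optimal expected stopping time is asymptotic to
$$\sigma^2\log(1/\delta)\big/T^*_{\lfloor x\rfloor},$$
with $T^*_s$ given explicitly in (1) and (2). The converse rests on Lemma 2, which shows that fewer than $s+1$ words can accumulate information in only $s$ directions at a time. The matching algorithm keeps $s$ running sums, each of which mixes the rewards of several arms.

We then bound the number of words needed to lose nothing. We also give closed forms, accurate to a factor of two, for partitioned boxes and for the trembling hand with equal gaps.

### D. Related Works

The closest work is [1]. Related models of indirect arm selection appear in [3], [4], again without memory constraints. Memory-limited bandits with direct access to the arms are studied in [5], [6], and jointly with batch constraints in [7]. Shamir [8] gives memory lower bounds for finding a biased coordinate from passive samples, and [9] surveys finite-memory inference.

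Our converse is closest to work on the coin problem [10], [11]. There, computing the majorities of $k$ streams of $n$ bits is shown to need $\Omega(k\log n)$ bits. Bounds with an unspecified constant cannot separate $s$ words from $s+1$, as Lemma 2 does. We take from [10] the idea of measuring progress by the conditional expectation of a running sum given the memory. Its interpretation as Fisher information is as in [12].

Our algorithm follows the guess-and-verify pattern of Chernoff [13] and Yamamoto and Itoh [14]. Its use of ever longer runs of agreeing trials is in the spirit of Cover [15].

## II. Formulation and Preliminaries

An *instance* is a pair $(q,\mu)$. Selecting box $B_t=m\in[M]$ pulls arm $A_t=k\in[K]$ with probability $q_{m,k}$ and yields a reward $X_t\sim\mathcal N(\mu_k,\sigma^2)$, where $\sigma$ is known. Every arm belongs to some $\mathcal A_m=\{k:q_{m,k}>0\}$. We assume that $K\ge2$ and that $\mu\in[-1,1]^K$ has a unique best arm $a^\star$. Let
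$$\mathrm{Alt}(\mu)=\{\lambda\in[-1,1]^K:\lambda_b\ge\lambda_{a^\star}\text{ for some }b\ne a^\star\}.$$
The gaps are $\Delta_k=\mu_{a^\star}-\mu_k$ for $k\neq a^\star$, and $\Delta_{a^\star}=\min_{k\ne a^\star}\Delta_k$.

A *policy with $W$ states* has a memory $Z_t$ taking at most $W$ values, with $Z_0$ fixed. At time $t$, it does the following:

- It selects $B_t$ on the basis of $Z_{t-1}$.
- On the basis of $(Z_{t-1},B_t,A_t,X_t)$, it either chooses $Z_t$, or stops and declares an arm $\hat a$.

The rules may be randomised, may depend on $t$, $\sigma$ and $\delta$, and are otherwise arbitrary. Let $\tau_\pi$ be the stopping time of policy $\pi$. We write $\Pi(\delta,W)$ for the policies with $W$ states that satisfy $\mathbb P(\tau_\pi<\infty,\hat a\ne a^\star)\le\delta$ on every instance. A memory of $x$ words means $W=\sigma^x$. Throughout, $K$ and $M$ are fixed and $\sigma\to\infty$. Equivalently, the variance is one and the means are of order $1/\sigma$.

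Let $D_m=\operatorname{diag}(q_{m,1},\dots,q_{m,K})$, and let $\Sigma_M$ be the probability simplex on the boxes. We write $|\cdot|$ for the Euclidean norm and $e_k$ for the standard basis vectors. For an integer $s\ge0$ and a $K\times K$ matrix $C\succeq0$, the *Ky Fan norm* $\|C\|_{(s)}$ is the sum of the $s$ largest eigenvalues of $C$ (all of them if $s\geq K$). It satisfies
$$\|C\|_{(s)}=\max_{P\in\mathcal P_s}\operatorname{tr}(CP),\qquad \mathcal P_s=\{P:0\preceq P\preceq I,\ \operatorname{tr}P\le s\}.$$

## III. Sketch & Verify Based Algorithm

Define
$$T^*_s(q,\mu)=\max_{w\in\Sigma_M,\ P_1,\dots,P_M\in\mathcal P_s}\ \min_{\lambda\in\mathrm{Alt}(\mu)}\frac{(\mu-\lambda)^\top J(\mu-\lambda)}2,\qquad J=\sum_m w_mD_m^{1/2}P_mD_m^{1/2}.\tag{1}$$
Then $T^*_0=0$, and $T^*_s>0$ for $s\ge1$. For $s\ge K$ the choice $P_m=I$ is optimal, and (1) is the constant $T^*$ of [1, Theorem 1]. The restriction to the cube is harmless in that case, because the closest alternative replaces two means by a weighted average of them.

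**Lemma 1.** *We have*
$$T^*_s=\frac12\min_G\max_m\big\|D_m^{1/2}GD_m^{1/2}\big\|_{(s)}.\tag{2}$$
*The minimum is over $G=\sum_{b\ne a^\star}y_b(\lambda^b-\mu)(\lambda^b-\mu)^\top$, where $y$ is a probability vector and $\lambda^b\in[-1,1]^K$ satisfies $\lambda^b_b\ge\lambda^b_{a^\star}$. Furthermore, for $s\geq1$, every $J$ in (1) can be written as*
$$J=\sum_j\alpha_jD_{m_j}^{1/2}U_j^\top U_jD_{m_j}^{1/2}\tag{3}$$
*with at most $M(K+1)$ terms, where $\alpha$ is a probability vector and $U_j\in\mathbb R^{s\times K}$ satisfies $U_jU_j^\top\preceq I$.*

### A. Converse: Asymptotic Lower Bound

**Theorem 1.** *Fix an instance, an integer $s\ge0$, a number $x\in(0,s+1)$, and $T>T^*_s$. For all large $\sigma$, all $\delta<1/2$ and all $\pi\in\Pi(\delta,\sigma^x)$,*
$$\mathbb E[\tau_\pi]\ge\sigma^2\left(\frac1T\log\frac1{2.4\,\delta}-\frac1{\log\sigma}\right).$$
*This holds even if the learner knows $q$.*

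### B. The Information Retained by a Small Memory

Theorem 1 follows from a general fact about streams. Suppose that an observation from box $m$ determines a centred vector $\xi\in\mathbb R^K$ with covariance $C_m$. Suppose also that $\xi$ is *$c_0$-sub-Gaussian*, that is, $\mathbb E e^{\langle\theta,\xi\rangle}\le e^{c_0|\theta|^2/2}$ for all $\theta$.

A *program of length $n$* starts from a fixed state and performs $n$ selections and updates as in Section II, without stopping. Its state $Z_t$ lies in a finite set $\mathcal Z_t$. Let $\xi_t$ be the vector obtained at step $t$, and put
$$S_t=\xi_1+\dots+\xi_t,\qquad Y_t=\mathbb E[S_t\mid Z_t].$$
The *width* of the program is $\frac1n\sum_{t=1}^n|\mathcal Z_t|$, and its *yield* is $\mathbb E|Y_n|^2/n$.

**Lemma 2.** *Let $s\ge0$ be an integer and let $0\le x<s+1$. As $n\to\infty$, uniformly over programs of length $n$ and width at most $n^{x/2}$, the yield is at most $\max_m\|C_m\|_{(s)}+o(1)$.*

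The proof blurs $Y_t$ with Gaussian noise at many scales. The I-MMSE identity [16] then bounds the growth of $\mathbb E|Y_t|^2$ in terms of the entropy of $Y_t$. A recursion over time scales removes the fractional part of $x$.

### C. Achievability: Working with $s$ Registers

Fix $1\le s\le K$ and a small $\rho>0$. Put $h=\rho^4$ and $L=\log(4/\delta)$.

For $V\in\mathbb R^{s\times K}$, the subroutine $\mathrm{Sketch}(m,V,t)$ clears $s$ registers and selects box $m$ exactly $n=\lceil\sigma^2t\rceil$ times. On observing $(A,X)$, it adds $Ve_AX/\sigma$ to the registers. Each coordinate is first rounded to a neighbouring point of $h\mathbb Z$, independently and without bias. The *reading* is $\sigma/n$ times the final register vector. A register *overflows* if its absolute value ever exceeds $3\sigma L/h^2$.

**Algorithm 1: One trial of Boxed-Bandit Sketch-and-Verify.** Any overflow makes the trial fail.

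1. *Estimate the boxes.* For each pair $(m,k)$ in turn, select box $m$ exactly $\lceil h^{-2}\log(8MK/\delta)\rceil$ times. Let $\tilde q_{m,k}$ be the observed frequency of arm $k$ plus $2h$, rounded up to $h\mathbb Z$. Let $\tilde D_m=\operatorname{diag}(\tilde q_{m,\cdot})$.
2. *Guess the means.* For each $k$, choose $m$ maximising $\tilde q_{m,k}$. Run $\mathrm{Sketch}(m,V,\sqrt L)$, where $V$ has first row $e_k^\top/\tilde q_{m,k}$ and is otherwise zero. Round the first coordinate of the reading to $h\mathbb Z$ and clip it to $[-1,1]$ to obtain $\tilde\mu_k$.
3. *Plan.* Fail if $\tilde\mu$ has no unique best arm, or if $\tilde T:=T^*_s(\tilde q,\tilde\mu)<2\sqrt\rho$. (Formula (1) makes sense for any nonnegative matrix.) Otherwise, write an optimal $J$ for $(\tilde q,\tilde\mu)$ in the form (3), and put $t=L/(\tilde T-\sqrt\rho)$.
4. *Verify.* For each $j$, run $\mathrm{Sketch}(m_j,U_j\tilde D_{m_j}^{-1/2},\alpha_jt+\sqrt L)$. Fail unless the reading is within distance $\rho$ of $U_j\tilde D_{m_j}^{1/2}\tilde\mu$.
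5. Return the best arm of $\tilde\mu$.

**Algorithm for best arm identification:** Boxed-Bandit Sketch-and-Verify (BBSV) makes successive *attempts*. Attempt $i$ consists of $\lfloor\log_2i\rfloor+1$ independent trials. BBSV stops as soon as all the trials of an attempt have returned the same arm, and declares that arm. Every trial is allotted a slot of the same length $O_\rho(\sigma^2L)$, the largest possible length of a trial. Unless BBSV stops, it fills the remainder of a slot with selections that it ignores.

**Performance analysis of BBSV:**

**Theorem 2.** *For all $\rho$ below a threshold depending on $K$, there are $\sigma_0$ and $c_1$, depending on $(\rho,K,M)$, such that the following hold for $\sigma\ge\sigma_0$ and $\delta<1/2$.*

1. *BBSV uses at most $c_1(\sigma L)^s$ states.*
2. *On every instance, it declares a wrong arm with probability at most $\delta$.*
3. *On every instance,*
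$$\limsup_{\rho\downarrow0}\ \limsup_{\sigma\to\infty,\ \delta\downarrow0}\ \frac{\mathbb E[\tau_{\mathrm{BBSV}}]}{\sigma^2\log(1/\delta)}\le\frac1{T^*_s}.$$

Together, Theorems 1 and 2 give our main result.

**Corollary 1.** *Fix an instance and a non-integer $x>0$. If $\sigma\to\infty$ and $\delta\downarrow0$ with $\log\log(1/\delta)=o(\log\sigma)$, then*
$$\inf_{\pi\in\Pi(\delta,\sigma^x)}\frac{\mathbb E[\tau_\pi]}{\sigma^2\log(1/\delta)}\longrightarrow\frac1{T^*_{\lfloor x\rfloor}(q,\mu)}.$$

For $x<1$ the limit is infinite. For $s\ge1$, the constant $1/T^*_s$ is already attained with $s+o(1)$ words, and this is what "$s$ words" means below.

## IV. Partition and Trembling Hand Settings

Let $d=\min\{K-1,\max_m|\mathcal A_m|\}$, and define the linear program
$$H_s=\min\Big\{\sum_mn_m:\ 0\le z_{m,k}\le n_m,\ \ \sum_kz_{m,k}\le s\,n_m,\ \ \sum_mq_{m,k}z_{m,k}\ge\Delta_k^{-2}\ \ \forall m,k\Big\}.$$
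It describes a learner who monitors $s$ arms at a time and discards all other rewards. Box $m$ is selected $n_m$ times, and arm $k$ is monitored during $z_{m,k}$ of those selections.

**Theorem 3.** *For every instance and every $s\ge1$, the following hold.*

1. $\min\{1,s/d\}\,T^*\le T^*_s\le T^*$.
2. *Suppose that all $q_{m,k}>0$, and that $T^*$ is the same as when arms can be pulled directly. Then $T^*_s<T^*$ for $s\le K-2$.*
3. $2H_s\le1/T^*_s\le4H_s$.

**Partitions.** If the sets $\mathcal A_m$ are disjoint, the program decouples:
$$H_s=\sum_m\max\Big\{\max_{k\in\mathcal A_m}\frac1{q_{m,k}\Delta_k^2},\ \ \frac1s\sum_{k\in\mathcal A_m}\frac1{q_{m,k}\Delta_k^2}\Big\}.$$
The first entry is the quantity in [1, Theorem 3]. The second is the price of limited memory.

**Trembling hand.** Here $M=K$ and $q_{m,k}=(1-\eta)\mathbf 1_{\{m=k\}}+\eta/K$. When $\eta=0$, one word attains $T^*$, by part 1. For all sufficiently small $\eta>0$, the optimal allocation for direct pulls, which has positive entries, is a mixture of the boxes. Hence $T^*$ is unchanged, but parts 1 and 2 show that attaining it takes exactly $K-1$ words.

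If all the gaps equal $\Delta$ and $s\le K$, then
$$H_s=\frac{K}{\Delta^2\,(1-\eta+\eta s/K)}.$$
Summing the covering constraints gives the lower bound. It is attained by $n_m=z_{m,m}=H_s/K$ and $z_{m,k}=n_m(s-1)/(K-1)$ for $k\ne m$.

**Every word can matter.** Take a single uniform box, $K\ge3$, and $\mu=\Delta e_1$ with $0<\Delta\le1$. Appendix E shows that
$$\frac1{T^*_s}=\frac{2K}{(K-1)\Delta^2}\min\Big\{\frac K\alpha+\frac{K-2}\beta:\ \alpha,\beta\in(0,1],\ \alpha+(K-2)\beta\le s\Big\}.\tag{4}$$
This decreases strictly over $s=1,\dots,K-1$. For $K=3$, it equals $(12+6\sqrt3)/\Delta^2$ with one word and $12/\Delta^2$ with two.

## V. Concluding Remarks

We determined the trade-off between memory and stopping time for Gaussian boxed bandits at low signal-to-noise ratio. Imprecision that costs no samples can still multiply the required memory by $K-1$.

Our results are asymptotic, with $K$ and $M$ fixed, and the error terms in Lemma 2 decay slowly. Sharp bounds for large $K$ at a fixed noise level remain open. Our policies may also consult the time index for free. This strengthens the converse, but BBSV relies on it, and we have not determined whether time-invariant policies achieve the same trade-off.

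## Appendix A: Proof of Lemma 1

The matrices $J$ in (1) form a compact convex set, namely the convex hull of $\bigcup_mD_m^{1/2}\mathcal P_sD_m^{1/2}$. We have $2T^*_s=\max_J\min_G\operatorname{tr}(JG)$, where $G$ ranges over the compact convex hull of $\{(\lambda-\mu)(\lambda-\mu)^\top:\lambda\in\mathrm{Alt}(\mu)\}$. The minimax theorem gives (2) with $G$ in this hull.

Given such a $G$, group its alternatives according to an arm $b\neq a^\star$ with $\lambda_b\ge\lambda_{a^\star}$, and replace each group by its barycentre. The resulting matrix has the stated form and is $\preceq G$.

Finally, the eigenvalue vector of $P_m$ lies in the polytope $\{p\in[0,1]^K:\sum_kp_k\le s\}$, whose vertices have entries in $\{0,1\}$. Hence $P_m$ is a convex combination of at most $K+1$ orthogonal projections of rank at most $s$. This gives (3). ∎

## Appendix B: Proof of Lemma 2

Put $v=\max_m\|C_m\|_{(s)}$. The yield is at most $\max_m\operatorname{tr}C_m\le Kc_0$, so we may assume $s<K$. In this appendix, $c$ denotes constants that depend only on $K$ and $c_0$.

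### Step 1: A potential function

Let $N$ be a standard Gaussian vector in $\mathbb R^K$, independent of everything else. For a square-integrable $Y$, define
$$F_r(Y)=\mathbb E|Y|^2-2r^2I(Y;Y+rN)=2r^2\,\mathrm{KL}(Y+rN\,\|\,rN).$$
The I-MMSE identity [16] states that
$$-r\frac{d}{dr}I(Y;Y+rN)=\mathbb E\big|N-\mathbb E[N\mid Y+rN]\big|^2.\tag{5}$$
Let $r_0\ge1$ be a large constant depending on $(K,c_0)$. For $R>r_0$, put
$$\Lambda=\log(R/r_0),\qquad F=\frac1\Lambda\int_{r_0}^RF_r\,\frac{dr}r.$$

**Lemma 3.** *Let $Z$ take finitely many values, and let a vector $Y$ and a label $Q$ be functions of $Z$. Given $Z$, let $U$ be centred and $c_0$-sub-Gaussian, with covariance $C(Z)$. Suppose that $\|C(z)-C(z')\|_{\mathrm{op}}\le\varepsilon$ whenever $z$ and $z'$ have the same label. Let $Y'=\mathbb E[Y+U\mid Z']$, where $Z'$ takes finitely many values. Then there are matrices $0\preceq P_b\preceq I$, indexed by the labels, such that*
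$$\operatorname{tr}P_b\le I(Y;Y+r_0N\mid Q=b)/\Lambda$$
*and*
$$F(Y')-F(Y)\le\mathbb E\operatorname{tr}\big(C(Z)P_Q\big)+c\Big(\varepsilon+\sqrt{H(Q)/\Lambda}+1/\Lambda\Big),$$
*where $H(Q)$ is the entropy of $Q$.*

*Proof.* Fix $r\ge r_0$.

*Conditioning does not increase $F_r$.* Let $g$ be the log-density of $Y'+rN$ relative to $rN$. It is a log-sum of exponentials of affine functions, so it is convex. The variational formula for KL divergence and Jensen's inequality give
$$\mathrm{KL}(Y+U+rN\|rN)\ge\mathbb Eg(Y+U+rN)\ge\mathbb Eg(Y'+rN)=\mathrm{KL}(Y'+rN\|rN).$$
Thus $F_r(Y')\le F_r(Y+U)$.

*The effect of adding $U$.* Let $\tilde Y=Y+rN$, and let $p$ and $p'$ be the densities of $\tilde Y$ and $\tilde Y+U$. Writing the mutual informations in terms of differential entropies gives
$$F_r(Y+U)-F_r(Y)=\mathbb E\operatorname{tr}C(Z)+2r^2\,\mathbb E\big[\log p(\tilde Y+U)-\log p(\tilde Y)\big]+2r^2\,\mathrm{KL}(p'\|p).\tag{6}$$
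Given $Z$, the density of $N+U/r$ relative to $N$ has the Hermite expansion
$$\varphi_Z(y)=\mathbb E\big[e^{\langle U,y\rangle/r-|U|^2/(2r^2)}\mid Z\big]=1+\frac{y^\top C(Z)y-\operatorname{tr}C(Z)}{2r^2}+\psi_Z(y),$$
where $\psi_Z$ is orthogonal to all polynomials of degree at most two. Let $U'$ be a conditionally independent copy of $U$, and let $u=\langle U,U'\rangle/r^2$. In Gaussian $L^2$,
$$\|\varphi_Z-1\|^2=\mathbb E[e^u-1-u\mid Z]\le cr^{-4},\qquad\|\psi_Z\|^2=\mathbb E[e^u-1-u-u^2/2\mid Z]\le cr^{-6}.$$
The inequalities follow from sub-Gaussianity when $r_0$ is large enough. By joint convexity and $\mathrm{KL}\le\chi^2$, we get $\mathrm{KL}(p'\|p)\le cr^{-4}$.

Put $f_Z(y)=\log p(Y+ry)$ and $\hat N=\mathbb E[N\mid\tilde Y]$. Differentiating the Gaussian mixture $p$ shows that $\nabla f_Z(N)=-\hat N$. The middle expectation in (6) equals $\mathbb E[(\varphi_Z(N)-1)f_Z(N)]$. Gaussian integration by parts gives
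$$\mathbb E\big[(N^\top C(Z)N-\operatorname{tr}C(Z))f_Z(N)\big]=-\mathbb E[N^\top C(Z)\hat N].$$
Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$|\mathbb E[\psi_Z(N)f_Z(N)]|\le cr^{-3}(\mathbb E|\hat N|^2)^{1/2}\le cr^{-3}.$$
Since $\mathbb E\operatorname{tr}C(Z)=\mathbb E[N^\top C(Z)N]$, we conclude that
$$F_r(Y')-F_r(Y)\le\mathbb E\big[N^\top C(Z)(N-\hat N)\big]+c/r.\tag{7}$$

*Averaging over $r$.* Let $\hat N_Q=\mathbb E[N\mid\tilde Y,Q]$ and
$$P_b(r)=\mathbb E\big[(N-\hat N_Q)(N-\hat N_Q)^\top\mid Q=b\big].$$
Because $N$ is independent of $Q$, we have $0\preceq P_b(r)\preceq I$. For each label $b$, pick a representative value $\bar C_b$ of $C(Z)$. By orthogonality,
$$\mathbb E[N^\top\bar C_Q(N-\hat N_Q)]=\mathbb E\operatorname{tr}(\bar C_QP_Q(r)).$$
Replacing $\bar C_Q$ by $C(Z)$ changes either side by at most $K\varepsilon$. Hence the expectation in (7) is at most
$$\mathbb E\operatorname{tr}\big(C(Z)P_Q(r)\big)+2K\varepsilon+c\big(\mathbb E|\hat N_Q-\hat N|^2\big)^{1/2}.$$
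Applying (5) with and without conditioning on $Q$ gives
$$\mathbb E|\hat N_Q-\hat N|^2=\mathbb E|N-\hat N|^2-\mathbb E|N-\hat N_Q|^2=-r\frac d{dr}I(Q;\tilde Y).$$
The integral of this quantity against $dr/r$ is at most $H(Q)$. Now set $P_b=\Lambda^{-1}\int_{r_0}^RP_b(r)\,dr/r$. The trace bound follows from (5), conditioned on $Q=b$. Averaging (7) over $r$ and using Jensen's inequality completes the proof. ∎

### Step 2: A recursion over time scales

For $x\ge0$, let $E(x)$ be the limit superior, as $n\to\infty$, of the supremum of $(\text{yield}-v)_+$ over programs of length $n$ and width at most $n^{x/2}$. For $x<0$, set $E(x)=0$. Note that $E\le Kc_0$.

Fix $\kappa\in(0,1)$ and put $\bar x=s+\kappa$. Fix also $y\in(0,\bar x)$ and $\theta\in(0,1/2]$. We claim that for $0\le x\le y$,
$$E(x)\le\max\{\kappa E(x_1),\,E(x_2)\},\qquad x_1=x+2\theta\bar x,\quad x_2=x-\theta(\bar x-y).\tag{8}$$
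These choices satisfy
$$(1-\theta)x_1>x,\qquad(1-\theta)x_2>x-\theta\bar x.\tag{9}$$

Consider a program of length $n$ and width at most $W=n^{x/2}$, and delete its states of probability zero. All the error terms below are uniform over such programs. Set
$$\ell=\lceil n^{1-\theta}\rceil,\quad n'=\lfloor n/\ell\rfloor,\quad\omega=\sqrt\ell\,\log n,\quad W'=Wn^{-\theta\bar x/2},\quad R=\sqrt{n'}/\log n.$$
Then $\Lambda=(\theta/2+o(1))\log n$.

For $0\le j<n'$, *block $j$* consists of the times $j\ell<t\le(j+1)\ell$. Call a block *regular* if the average of $|\mathcal Z_t|$ over it is at most $W\log n$. All but $o(n')$ blocks are regular.

*The process $Y_t$ rarely moves far within a block.* By the Markov property, $Y_t=\mathbb E[Y_{t-1}+\xi_t\mid Z_t]$. Therefore $\zeta_t=Y_{t-1}+\xi_t-Y_t$ satisfies
$$\mathbb E|\zeta_t|^2=\mathbb E|Y_{t-1}|^2+\mathbb E|\xi_t|^2-\mathbb E|Y_t|^2,\tag{10}$$
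and so $\sum_t\mathbb E|\zeta_t|^2\le cn$. Also, $\zeta_t$ has mean zero given $Z_t$ and everything after time $t$. Thus the $\zeta_t$ are martingale differences in reversed time.

Since $Y_t-Y_{t-1}=\xi_t-\zeta_t$, Doob's inequality, applied forwards to $\xi$ and backwards to $\zeta$, gives
$$\sum_j\mathbb E\max_{t\in\text{block }j}|Y_t-Y_{j\ell}|^2\le cn.$$
Say that block $j$ *escapes* if $|Y_t-Y_{j\ell}|>\omega$ at some time $t$ in it. Let $p_j(z)$ be the probability of escape given $Z_{j\ell}=z$. By Markov's inequality and Cauchy–Schwarz,
$$\sum_j\mathbb E\sqrt{p_j(Z_{j\ell})}=o(n').\tag{11}$$

*Applying Lemma 3 to a block.* Take $Z=Z_{j\ell}$, $Z'=Z_{(j+1)\ell}$, and
$$Y=Y_{j\ell}/\sqrt\ell,\qquad U=\mathbb E[S_{(j+1)\ell}-S_{j\ell}\mid Z,Z']/\sqrt\ell.$$
Then $Y'=Y_{(j+1)\ell}/\sqrt\ell$. By Jensen's inequality, $U$ is centred and $c_0$-sub-Gaussian given $Z$.

Given $Z=z$, the block is itself a program of length $\ell$, and its yield is $\operatorname{tr}C(z)$. Moreover, $C(z)$ is dominated by the conditional covariance of the normalised block sum, which is a convex combination of the $C_m$. Hence
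$$\|C(z)\|_{(s)}\le v.\tag{12}$$

Regard $Y_t$ as a function on $\mathcal Z_t$. Call $z$ *crowded* if
$$\frac1\ell\sum_{t\in\text{block }j}\#\{z'\in\mathcal Z_t:|Y_t(z')-Y_{j\ell}(z)|\le\omega\}\ge W'.$$
Fix a finite partition of $\{0\preceq C\preceq c_0I\}$ into cells of operator-norm diameter at most $\varepsilon$. The label $Q$ records the cell of $C(Z)$ and whether $Z$ is crowded. Thus $H(Q)$ is bounded independently of $n$. We now bound $\operatorname{tr}(C(z)P_b)$ in a regular block, where $b$ is the label of $z$.

*Case 1: $z$ is not crowded.* Modify the block program started at $z$ so that it enters a single absorbing state upon escape. The modified program has width less than $W'+1$.

Revealing the escape indicator along with the final state can only increase the original yield. After this refinement, the non-escaping paths contribute at most the yield of the modified program. The escaping paths contribute at most $c\sqrt{p_j(z)}$, by Cauchy–Schwarz and the fourth moment of the block sum.

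If $x_2>0$, then (9) gives $W'+1\le\ell^{x_2/2}$ for large $n$. Therefore
$$\operatorname{tr}(C(z)P_b)\le\operatorname{tr}C(z)\le v+E(x_2)+c\sqrt{p_j(z)}+o(1).\tag{13}$$
If $x_2\le0$, then $W'<1$ by (9). At some time in the block no state lies within distance $\omega$, so $p_j(z)=1$ and (13) holds trivially.

*Case 2: $z$ is crowded.* Among the values of $Y_{j\ell}$ at crowded states, choose a maximal family with pairwise distances greater than $2\omega$. The balls of radius $\omega$ around these points are disjoint. Hence the family has at most $W\log n/W'=n^{\theta\bar x/2}\log n$ members.

Given $Q=b$, the vector $Y$ therefore lies within distance $2\log n$ of one of that many points. Conditioning on the nearest point and using the capacity of the Gaussian channel, we get
$$I(Y;Y+r_0N\mid Q=b)\le\log\big(n^{\theta\bar x/2}\log n\big)+\tfrac K2\log(1+4\log^2n).$$
Thus $\operatorname{tr}P_b\le s+\kappa+o(1)$.

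Let $\gamma$ be the $(s+1)$-th largest eigenvalue of $C(z)$. Since $\operatorname{tr}((C(z)-\gamma I)P_b)\le\|C(z)\|_{(s)}-s\gamma$,
$$\operatorname{tr}(C(z)P_b)\le\|C(z)\|_{(s)}+\kappa\gamma+o(1)\le(1-\kappa)\|C(z)\|_{(s)}+\kappa\operatorname{tr}C(z)+o(1).$$
By (9), the block has width at most $W\log n\le\ell^{x_1/2}$ for large $n$. So $\operatorname{tr}C(z)\le v+E(x_1)+o(1)$, and (12) gives
$$\operatorname{tr}(C(z)P_b)\le v+\kappa E(x_1)+o(1).\tag{14}$$

*Summing over the blocks.* In an irregular block, $\operatorname{tr}(C(z)P_b)\le Kc_0$. Since $F(0)=0$, Lemma 3 together with (11), (13) and (14) gives
$$F(Y_{n'\ell}/\sqrt\ell)\le n'\big(v+\max\{\kappa E(x_1),E(x_2)\}+c\varepsilon+o(1)\big).$$
On the other hand, the Gaussian capacity bound gives
$$\mathbb E|Y_{n'\ell}|^2/\ell-F(Y_{n'\ell}/\sqrt\ell)\le KR^2\log(1+c_0n')=o(n').$$
By (10), $\mathbb E|Y_n|^2\le\mathbb E|Y_{n'\ell}|^2+c\ell$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves (8).

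### Step 3: Solving the recursion

Given $0\le x_0<s+1$, choose $\kappa$ and $y$ with $x_0<y<\bar x$. Put
$$\beta=\frac{\log(1/\kappa)}{4\theta\bar x},\qquad\Psi=\sup_xE(x)e^{-\beta x}<\infty.$$
For $0\le x\le y$, inequality (8) gives
$$E(x)e^{-\beta x}\le\max\{\sqrt\kappa,\ e^{-\beta\theta(\bar x-y)}\}\,\Psi,$$
and the factor multiplying $\Psi$ is less than one. For $x>y$, we have $E(x)e^{-\beta x}\le Kc_0e^{-\beta y}$. It follows that $\Psi\le Kc_0e^{-\beta y}$, and so $E(x_0)\le Kc_0e^{-\beta(y-x_0)}$. Letting $\theta\downarrow0$ sends $\beta$ to infinity, so $E(x_0)=0$. ∎

## Appendix C: Proof of Theorem 1

Take a minimiser $G$ in (2). Perturb each $\lambda^b$ within the cube so that it has a unique best arm different from $a^\star$, while keeping
$$v:=\max_m\|G^{1/2}D_mG^{1/2}\|_{(s)}<2T.$$
This is possible because $G^{1/2}D_mG^{1/2}$ and $D_m^{1/2}GD_m^{1/2}$ have the same eigenvalues.

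Represent the possible declarations by $K$ additional absorbing states, in which box 1 is selected and ignored. Let $n=\lfloor\sigma^2/\log\sigma\rfloor$. Started from any time and any state, the next $n$ steps form a program of width at most $\sigma^x+K$. For large $\sigma$, this is at most $n^{x'/2}$ for some fixed $x'<s+1$. Number these steps $1,\dots,n$.

Under $\mu$, let $g_t=(X_t-\mu_{A_t})/\sigma$ and $\xi_t=G^{1/2}e_{A_t}g_t$. In box $m$, this vector is centred, is $(\max_kG_{kk})$-sub-Gaussian, and has covariance $G^{1/2}D_mG^{1/2}$. Lemma 2 gives $\mathbb E|Y_n|^2\le n(v+o(1))$.

Put $\theta^b=(\lambda^b-\mu)/\sigma$ and $a=2\sqrt n/\sigma=o(1)$. Over these $n$ steps, the likelihood ratio of $(q,\lambda^b)$ to $(q,\mu)$ is $\mathcal L_b=\exp(\Gamma_b-V_b/2)$, where
$$\Gamma_b=\sum_t\theta^b_{A_t}g_t,\qquad V_b=\sum_t(\theta^b_{A_t})^2\le a^2.$$
Since $\Gamma_b$ is $a^2$-sub-Gaussian,
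$$\|\mathcal L_b-1-\Gamma_b\|_{L^2}=O(a^2),\qquad\|\mathcal L_b-1\|_{L^6}=O(a),\qquad\|1/\mathcal L_b\|_{L^2}=O(1).$$
The likelihood ratio of the final state is $R_b=\mathbb E[\mathcal L_b\mid Z_n]$. Let $\mathrm{KL}_b$ be the divergence of the law of $Z_n$ under $\mu$ from its law under $\lambda^b$. For all $u>0$,
$$u-1-\log u\le\tfrac12(u-1)^2+|u-1|^3/(2u).$$
Combining this with Cauchy–Schwarz and conditional Jensen gives
$$\mathrm{KL}_b=\mathbb E[R_b-1-\log R_b]\le\tfrac12\mathbb E\big[\mathbb E[\Gamma_b\mid Z_n]^2\big]+O(a^3).$$
Because $a^3=o(n/\sigma^2)$, for large $\sigma$ we obtain
$$\sum_by_b\,\mathrm{KL}_b\le\frac{\mathbb E|Y_n|^2}{2\sigma^2}+O(a^3)\le\frac{nT}{\sigma^2}.\tag{15}$$
This is uniform over the policy, the starting time and the starting state. From an absorbing state, the divergences are zero.

We may assume $\mathbb E[\tau_\pi]<\infty$. Apply the chain rule to the Markov chain $(Z_0,Z_n,Z_{2n},\dots)$. By (15), the $y$-average of its divergences is at most
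$$\frac{nT}{\sigma^2}\sum_{j\ge0}\mathbb P(\tau_\pi>jn)\le\frac T{\sigma^2}\big(\mathbb E[\tau_\pi]+n\big).$$
This chain determines whether $a^\star$ is declared. That event has probability at least $1-\delta$ under $\mu$, and at most $\delta$ under each $\lambda^b$. By data processing, each divergence is at least $(1-2\delta)\log\frac{1-\delta}\delta$, which is at least $\log\frac1{2.4\delta}$ [17]. Rearranging proves the theorem. ∎

## Appendix D: Proof of Theorem 2

*Proof of part 1:* Each register takes at most $6\sigma L/h^3+1$ values. Step 1 needs only a counter with $O_\rho(L)$ values, at a time when the registers are unused. The arrays $\tilde q$ and $\tilde\mu$, the candidate arm and a failure flag take $O_\rho(1)$ values. The position in the schedule is determined by these and the time index.

*Proof of part 2:* Fix an instance $(q,\lambda)$ and a trial. Let $\mathcal E$ be the event that
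$$q_{m,k}+h\le\tilde q_{m,k}\le q_{m,k}+4h\quad\text{for all }m,k.$$
By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le\delta/4$. Condition on an outcome of Steps 1–3 in which $\mathcal E$ holds, the trial has not failed, and the guessed best arm is wrong. Then $\lambda\in\mathrm{Alt}(\tilde\mu)$. Overflow only causes failure, so we may ignore it. Below, $c$ denotes constants depending only on $K$.

Consider sketch $j$ of Step 4, and drop the subscripts $j$ and $m_j$. Put $V=U\tilde D^{-1/2}$ and $\theta=U\tilde D^{1/2}(\tilde\mu-\lambda)$, so that $|\theta|\le c$. The reading $\hat r$ has mean $VD\lambda$, and on $\mathcal E$,
$$|VD\lambda-U\tilde D^{1/2}\lambda|\le4\sqrt{Kh}.\tag{16}$$
Passing the check therefore implies $\langle\theta,\hat r-VD\lambda\rangle\ge|\theta|^2-c\rho$.

Let $\chi$ be one rounded increment, and let $u=V^\top\theta$. Since $D\preceq\tilde D$, we have $u^\top Du\le|\theta|^2$. We bound the rounding by Hoeffding's lemma and use the Gaussian moment generating function. For $\sigma\ge\sigma_0$,
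$$\log\mathbb Ee^{\langle\theta,\chi\rangle/\sigma}\le\frac{h^2|\theta|^2}{8\sigma^2}+\log\sum_kq_ke^{(u_k\lambda_k+u_k^2/2)/\sigma^2}\le\frac{\langle\theta,VD\lambda\rangle+|\theta|^2/2+c\rho}{\sigma^2}.$$
The sketch makes at least $\sigma^2\alpha_jt$ selections. By Chernoff's bound, it passes with probability at most
$$\exp\big(-\alpha_jt(|\theta_j|^2/2-c\rho)\big),$$
the bound being trivial when $|\theta_j|^2/2<c\rho$.

The sketches are independent, and $\sum_j\alpha_j|\theta_j|^2\ge2\tilde T$ by (1) and (3). If $c\rho\le\sqrt\rho$, they all pass with probability at most $e^{-t(\tilde T-\sqrt\rho)}=\delta/4$.

A trial thus returns a wrong arm with probability at most $\delta/2$. There are $2^{i-1}$ attempts with $i$ trials. Hence the total error probability is at most $\sum_{i\ge1}2^{i-1}(\delta/2)^i\le\delta$.

*Proof of part 3:* Fix the instance $(q,\mu)$ and a small $\rho$. In every call $\mathrm{Sketch}(m,V,t')$, the entries of $V$ are at most $1/h$ in absolute value, and $\sqrt L\le t'\le L/h$. Each register therefore has total drift at most $2\sigma L/h^2$, and variance at most $3/h^2$ per step. By Kolmogorov's inequality, overflow has probability $O_\rho(1/L)$. Ignoring overflow, each reading has variance $O_\rho(L^{-1/2})$.

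Consequently, with probability $1-p$, where $p\to0$ as $\delta\downarrow0$, a trial is *good*: $\mathcal E$ holds, no register overflows, and every reading is within $h$ of its mean.

In a good trial,
$$\max_k|\tilde\mu_k-\mu_k|\le6h/q_{\min},\qquad q_{\min}=\min_k\max_mq_{m,k}.$$
For small $\rho$, the guessed best arm is therefore correct. While the best arm is fixed, (1) is continuous in $(q,\mu)$. Hence Step 3 does not fail, and $\tilde T-\sqrt\rho\ge T^*_s-\varepsilon(\rho)$, where $\varepsilon(\rho)\to0$ as $\rho\downarrow0$. By (16) with $\lambda=\mu$, the readings in Step 4 are within $O(\rho^2)$ of their targets, so they pass.

A good trial thus returns $a^\star$ after at most
$$\frac{\sigma^2L}{T^*_s-\varepsilon(\rho)}+O_\rho(\sigma^2\sqrt L+L)\tag{17}$$
selections.

Once $1-p\ge2^{-1/2}$, attempt $i$ succeeds with probability at least $(2i)^{-1/2}$, independently of the other attempts. Given that the first trial is not good, the expected number of further slots is at most
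$$\sum_{i\ge2}(1+\log_2i)\prod_{l=2}^{i-1}\big(1-(2l)^{-1/2}\big)<\infty.$$
So $\mathbb E[\tau_{\mathrm{BBSV}}]$ exceeds (17) by at most $p\cdot O_\rho(\sigma^2L)$. Taking the stated limits completes the proof. ∎

## Appendix E: Proof of Theorem 3 and of (4)

*Proof of part 1:* In (2), the matrix $C=D_m^{1/2}GD_m^{1/2}$ has rank at most $d$. Hence $\min\{1,s/d\}\operatorname{tr}C\le\|C\|_{(s)}\le\operatorname{tr}C$. With the trace in place of the Ky Fan norm, (2) equals $T^*$.

*Proof of part 2:* Let $w$ and $G$ be optimal in (1) and (2) for direct pulls and unlimited memory. Every $w_k$ is positive, since otherwise moving $\mu_k$ alone would give the value zero. We have
$$2T^*\le\sum_by_b\sum_kw_k(\lambda^b_k-\mu_k)^2=\sum_kw_kG_{kk}\le\max_kG_{kk}=2T^*.$$
Thus $G_{kk}=2T^*$ for all $k$. Also, each $\lambda^b$ with $y_b>0$ minimises the inner sum, so it differs from $\mu$ only in the coordinates $a^\star$ and $b$.

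Since $G_{bb}>0$, we must have $y_b>0$ and $\lambda^b_b\ne\mu_b$ for every $b\ne a^\star$. Therefore $G$ has rank $K-1$. As $D_m\succ0$, for $s\le K-2$ and every $m$ we get
$$\|D_m^{1/2}GD_m^{1/2}\|_{(s)}<\operatorname{tr}(D_mG)=2T^*.$$
The claim follows from (2).

*Proof of part 3:* Take an optimiser of (1). Moving coordinate $k$ alone by $\Delta_k$ produces an alternative, so $J_{kk}\Delta_k^2\ge2T^*_s$. Hence $n_m=w_m/(2T^*_s)$ and $z_{m,k}=n_m(P_m)_{kk}$ are feasible, and $H_s\le1/(2T^*_s)$.

Conversely, take an optimal $(n,z)$. Set $w_m=n_m/H_s$ and $P_m=\operatorname{diag}(z_{m,\cdot})/n_m$, with $P_m=0$ if $n_m=0$. Then $J$ is diagonal, and $J_{kk}\ge1/(H_s\Delta_k^2)$. If $\lambda_b\ge\lambda_{a^\star}$, then
$$(\lambda_b-\mu_b)^2+(\lambda_{a^\star}-\mu_{a^\star})^2\ge\Delta_b^2/2.$$
Since $\Delta_{a^\star}\le\Delta_b$, this gives $T^*_s\ge1/(4H_s)$.

*Proof of (4):* Let $\bar e$ be the average of $e_2,\dots,e_K$. Put $u=e_1-\bar e$, and $u_b=\bar e-e_b$ for $b\ge2$. Then $u\perp u_b$, $|u|^2=\frac K{K-1}$ and $|u_b|^2=\frac{K-2}{K-1}$.

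Let $P$ act as $\alpha$ on $u$, as $\beta$ on the span of the $u_b$, and as zero on the all-ones vector. Every alternative satisfies $\langle u+u_b,\mu-\lambda\rangle\ge\Delta$ for some $b$. By Cauchy–Schwarz,
$$(\mu-\lambda)^\top P(\mu-\lambda)\ge\frac{\Delta^2}{|u|^2/\alpha+|u_b|^2/\beta}.\tag{18}$$

Conversely, by concavity, an optimal $P$ may be taken invariant under permutations of the arms $2,\dots,K$. It then acts as a scalar $\beta$ on the span of the $u_b$. With $\alpha=u^\top Pu/|u|^2$, we have $\alpha,\beta\in[0,1]$ and $\alpha+(K-2)\beta\le s$. The points
$$\lambda=\mu-\Delta\Big(\frac{t\,u}{|u|^2}+\frac{(1-t)\,u_b}{|u_b|^2}\Big),\qquad t\in[0,1],$$
belong to $\mathrm{Alt}(\mu)$. As $T^*_s>0$, both $\alpha$ and $\beta$ are positive, and the best choice of $t$ gives equality in (18). Since $J=P/K$, this proves (4). ∎
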